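\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cj}{\mathcal J}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Slowest inputs of the peeling algorithm]{The slowest random inputs of the peeling wavelet denoising algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The peeling algorithm repeatedly extracts, from $N$ wavelet coefficients, those which reach $F$
times the root mean square of the current residual. Lacaux, Muller, Ranta and Tindel showed that
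$O(\ln N)$ steps bring the threshold close to its limit for i.i.d.\ generalized Gaussian
coefficients and a fixed supercritical $F$. We find the worst case over all laws. The coefficients
are assumed independent, identically distributed within each resolution level, and with a mean
logarithmic dynamic range that is negligible compared with the bounds below. For fixed $F>1$, the
largest expected number of steps has order $\sqrt N$. If $F\to\infty$ and $F^2\ln F=o(N)$, it is
asymptotic to $F\sqrt{N/(2\ln F)}$, and every model attaining this value obeys Benford's law
asymptotically, in every base.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In wavelet denoising, one expands the observed signal in an orthonormal wavelet basis, keeps the
coefficients above a threshold, and treats the others as noise \cite{DJ}. The threshold should be
proportional to the noise level, which is rarely known. The \emph{peeling} algorithm, which comes
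from biomedical signal processing \cite{CW,HP}, estimates these two quantities in turn. It was
recognized as a fixed point iteration in \cite{RHLW}, and we use the form given in \cite{LMRT}.
Let $z(1),\dots,z(N)$ be the wavelet coefficients, let $Y(q)=z(q)^2$, and let $F>0$.
\begin{enumerate}
\item Start from $U_0=+\infty$. At step $k\ge1$, compute the squared threshold
$U_k=g_N(U_{k-1})$, where
$$
g_N(x)=\frac{F^2}{N}\sum_{q\le N}Y(q)\,\1_{\{Y(q)<x\}}.
$$
\item \emph{Extract} the coefficients with $U_k\le Y(q)<U_{k-1}$, that is, move them from the
residual to the estimated signal.
\item Stop when a step extracts no nonzero coefficient.
\end{enumerate}
Let $\tau=\tau(F)$ be the number of steps which extract a nonzero coefficient. Then
$U_1>\dots>U_{\tau+1}$, and the sequence stays at the value $U_f=U_{\tau+1}$ afterwards.

\smallskip

Lacaux, Muller, Ranta and Tindel \cite{LMRT} analyzed this iteration for i.i.d.\ generalized
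Gaussian coefficients. They found a critical constant $F_c$ below which the threshold collapses to
$0$. For fixed $F>F_c$ and $\alpha<1/2$, they proved that $O(\ln N)$ steps bring $U_k$ within
$N^{-\alpha}$ of a positive deterministic limit, with high probability. The journal version
\cite{LMRT2} considers a generalized Gaussian signal in Gaussian noise. The experiments of
\cite{LMRT} use $\log N$ steps with success, even on a signal which does not fit the model. This
raises the question of how far the logarithmic bound extends.

For general coefficients, the only bound we know of is $\tau\le N$. Azzalini, Farge and Schneider
\cite{AFS} prove convergence of the same recursion with the universal multiplier
$F=\sqrt{2\ln N}$, and a linear worst case bound is given in \cite{BKC} for a related scheme. A
similar iteration describes the relaxation of fiber bundles. There, simulations for two particular
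laws suggest $N^{1/3}$ steps at the critical load \cite{RKM}.

\smallskip

We keep the independence assumption of \cite{LMRT} and drop the assumption on the law.

\begin{hypothesis}\label{hyp}
The coefficients $z(q)$, $q\le N$, are independent. They are divided into levels of sizes
$N_1,N_2,\dots$ with $N_l\le 2^{1-l}N$, and coefficients of the same level have the same law.
\end{hypothesis}

The laws may depend on $N$, and may be singular or have atoms. The hypothesis covers any i.i.d.\
sample (one level), and the dyadic resolution levels of a one-dimensional wavelet transform. The
laws enter our upper bounds only through the logarithmic dynamic range
$$
L=\ln\frac{\max_q Y(q)}{\min\{Y(q);\ Y(q)>0\}},
$$
with $L=0$ if all coefficients vanish. This quantity is usually small. Suppose that all $z(q)$ have
second moment at most $\sigma^2$ and a density bounded by $\Lambda$. Then
$\E\max Y(q)\le N\sigma^2$ and $\PP(\min|z(q)|<x)\le2\Lambda Nx$, whence
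$\E L\le 3\ln N+2\ln(2e\sigma\Lambda)$.

\smallskip

We obtain three results under Hypothesis \ref{hyp}.

\smallskip

\noindent\textbf{(1)} For $F\ge1$ we have $\E\tau(F)\le CF\sqrt N+\E L$, with an absolute constant
$C$ (Theorem \ref{thm:fixed}). Conversely, for each $F>1$ there is a single bounded, compactly
supported density for which $\E\tau(F)\ge c\sqrt N$ for large $N$, with $c=c(F)>0$
(Theorem \ref{thm:low-fixed}). So the logarithmic bound does not extend to general laws, but a
square root bound does.

\smallskip

\noindent\textbf{(2)} If $F\to\infty$ and $F^2\ln F=o(N)$, we find the exact constant. Put
$$
\Phi=F\sqrt{\frac{N}{2\ln F}}.
$$
Every model with $\E L=o(\Phi)$ satisfies $\E\tau(F)\le(1+o(1))\Phi$ (Theorem \ref{thm:sharp}).
Some i.i.d.\ models in this class attain the bound, although their threshold does not collapse
(Theorem \ref{thm:low-sharp}). For the universal multiplier, the worst case is therefore
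$$
(1+o(1))\sqrt{\frac{2N\ln N}{\ln\ln N}}\quad\text{steps.}
$$

\smallskip

\noindent\textbf{(3)} In every model which attains the bound of (2), the leading digits of the
coefficients asymptotically follow Benford's law in every base (Theorem \ref{thm:benford}).

\smallskip

The upper bounds hold with a supremum over all smaller multipliers inside the expectation. They
thus apply when the multiplier is computed from the data, as in \cite[Section 4]{LMRT}, provided
it has a deterministic cap.

The main difficulty is that $\E g_N$ may be irregular and may follow the diagonal as closely as it
likes, so the contraction argument of \cite{LMRT} is unavailable. We show that sampling noise keeps
$g_N$ from staying just below the diagonal. The key estimate says that many local maxima of
$g_N(x)/x$ are unlikely to be nearly tied. The idea that randomness breaks near ties is familiar
from the isolation lemma \cite{MVV} and from smoothed analysis \cite{BV}.

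\smallskip

Our bounds count the steps of the iteration; the value $U_f$ itself can also be found by sorting
the coefficients. We do not determine the best constant for fixed $F$, and we do not treat
dependent coefficients.

\smallskip

Section \ref{sec:det} collects deterministic properties of the algorithm. Section \ref{sec:proba}
proves the upper bounds and the statement on Benford's law. Section \ref{sec:ex} constructs the
slow signals.

\section{Deterministic bounds for the peeling algorithm}\label{sec:det}

We work on a logarithmic scale. Set $X(q)=\ln Y(q)\in[-\infty,\infty)$ and, for $t\in\R$,
$$
w_q(t)=e^{X(q)-t}\,\1_{\{X(q)<t\}},\qquad Z(t)=\sum_{q\le N}w_q(t),\qquad a=\frac N{F^2}.
$$
Then $g_N(e^t)=e^tZ(t)/a$, and $Z$ does not depend on $F$. Checking each term separately gives
\begin{equation}\label{eq:Z}
Z(t+s)\ge e^{-s}Z(t)\ \ (s\ge0),\qquad \int_\R Z=\#\{q;\ z(q)\neq0\},\qquad
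\sum_{j\in\Z}Z(j)\le2N.
\end{equation}
The intervals $I_j=[j,j+1)$, $j\in\Z$, are called \emph{windows}. Put $t_k=\ln U_k$ and
$t_f=\ln U_f\ge-\infty$. For $1\le k\le\tau$, let $\xi_k$ be the number of coefficients extracted
at step $k$, and set
$$
\ell_k=t_k-t_{k+1}\in(0,\infty],\qquad \ga_k=a-Z(t_k).
$$
From now on, a step means an index $k\in\{1,\dots,\tau\}$.

\begin{lemma}\label{lem:det}
For any coefficients and any $F>0$, the following hold.
\begin{enumerate}
\item[(a)] $Z(t)<a$ for all $t>t_f$. If $t_f$ is finite, then $Z(t_f)=a$.
\item[(b)] Each step satisfies $Z(t_k)=ae^{-\ell_k}$ and $1\le\xi_k\le\ga_k\le a\ell_k$. If
$k\ge2$, then also $\ga_k\le e^{\ell_{k-1}}\xi_k$.
\item[(c)] For $\eta>0$, at most $L/\eta+2$ steps have $\ell_k>\eta$.
\item[(d)] At most $15F^2$ windows contain a point where $Z\ge a/e$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $t>t_f$ lies in $(t_{k+1},t_k]$ for some $0\le k\le\tau$, and then
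$g_N(e^t)\le U_{k+1}<e^t$. Together with $g_N(U_f)=U_f$, this gives (a).

The relation $U_{k+1}=g_N(U_k)$ reads $Z(t_k)=ae^{-\ell_k}$. Hence
$\ga_kU_k=a(U_k-U_{k+1})$, which is the sum of the $Y(q)$ extracted at step $k$. These lie in
$[U_k,U_{k-1})$, and (b) follows.

If $\tau\ge3$, then $U_1\le\max Y(q)$, and $U_{\tau-1}$ exceeds a nonzero $Y(q)$. Thus
$\ell_1+\dots+\ell_{\tau-2}\le L$, which gives (c). Finally, a window $I_j$ as in (d) has
$Z(j+1)\ge a/e^2$. By \eqref{eq:Z} there are at most $2e^2F^2$ such windows.
\end{proof}

\begin{remark}
Neither the randomness nor the term $\E L$ can be removed from our upper bounds. Fix $F>1$ and let
$N$ be large. Take $Y(q)=1$ for $q\le\lceil a\rceil$, and $Y(q)=\sum_{p<q}Y(p)/(a-1)$ for larger
$q$. Then $U_1=Y(N)$, $U_2=Y(N-1)$, and so on. Thus $\tau\ge N-\lceil a\rceil$, although $L$ stays
bounded. Next, take the $X(q)$ i.i.d.\ and uniform on $[0,N^3]$. With probability tending to $1$,
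all their spacings exceed $\ln N$. Each step then extracts one coefficient, so $\tau=N$.
\end{remark}

\section{Probabilistic analysis of the number of steps}\label{sec:proba}

The letter $C$ denotes absolute constants. The suprema over $F$ below are measurable, since the
events involved are countable unions of projections of semi-algebraic sets.

\subsection{The steps inside one window}

We first show that $n$ random points of a window account for $O(\sqrt n)$ steps, whatever their law
and whatever the other coefficients.

\begin{lemma}\label{lem:window}
Let $I$ be a window. Suppose that $n\ge1$ of the $X(q)$, denoted by $X_1,\dots,X_n$, are i.i.d.\
with values in $I$, and that the others are deterministic. For $\om\in(0,1]$, let $T(F)$ be the
number of steps $k$ such that $t_k\in I$ and at least $\om\ga_k$ of the $X_i$ are extracted at
step $k$. Then
$$
\Big\|\sup_{F>0}T(F)\Big\|_{2}\le \frac{C\sqrt n}{\om}.
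$$
\end{lemma}

\begin{proof}
Let $\Psi(t)=\PP(X_1<t)$. Write $X_i=Q(V_i)$, where $Q$ is the quantile function of $X_1$ and the
$V_i$ are independent and uniform on $(0,1)$. Even in the presence of atoms,
\begin{equation}\label{eq:quantile}
V_i<\Psi(t)\ \Longrightarrow\ X_i<t\ \Longrightarrow\ V_i\le\Psi(t).
\end{equation}
At most $\sqrt n/\om$ of the steps counted by $T(F)$ have $\ga_k>\sqrt n$. We sort the others into
classes. For $b\in\{1,2,4,\dots\}$, put $d=\sqrt n\,b^{-4}$, and say that a counted step has
\emph{class} $b$ if $d/16<\ga_k\le d$. Since $\ga_k\ge1$, only classes with $d\ge1$ occur. Fix such
a $b$.

For $0\le i\le5$, partition $[0,1]$ into $b^i$ intervals of equal length, closed on the left, called
the \emph{cells} of generation $i$. A cell of generation $i\le4$ has $b$ children. For a cell $B$,
set
$$
M(B)=\sup\{Z(t);\ t\in I,\ \Psi(t)\in B\},
$$
provided this deterministic set of values of $t$ is nonempty. Let $\Omega_b$ be the event that some
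cell has $62$ children whose values $M$ are defined and within $d$ of one another. This event does
not involve $F$.

\smallskip

\noindent{\it Step 1: $\PP(\Omega_b)\le Cb^{-10}$.} Among $62$ such children, ordered from left to
right, keep those of odd rank and call them $B_1,\dots,B_{31}$. Let $G_r$ be the cell of the same
generation immediately to the right of $B_r$. Then
$$
B_1<G_1<B_2<\dots<B_{31}<G_{31}.
$$
There are at most $5b^4\cdot b^{31}$ choices of these cells. We fix one, and bound the probability
that
\begin{equation}\label{eq:tie}
|M(B_r)-M(B_1)|\le d,\qquad 2\le r\le31.
\end{equation}

Condition on the set of indices $i$ with $V_i\in\bigcup_rG_r$, of size $\nu$ say, and on the values
of the other $V_i$. The unordered configuration in $\bigcup_rG_r$ can be generated as follows. Draw
a multinomial vector $(n_1,\dots,n_{31})$ with $\nu$ trials and equal probabilities. Independently,
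draw for each $r$ an infinite i.i.d.\ uniform sequence in the interior of $G_r$, and keep its first
$n_r$ terms. We condition on these infinite sequences too, so that only the $n_r$ remain random.

Let $t\in I$ with $\Psi(t)\in B_r$. By \eqref{eq:quantile}, a point of $G_s$ contributes nothing to
$Z(t)$ if $s\ge r$, and contributes at least $1/e$ if $s<r$. So $M(B_r)$ is a function of
$n_1,\dots,n_{r-1}$ only, and it increases by at least $1/e$ when $n_{r-1}$ increases by $1$. In
particular $M(B_1)$ is fixed. Given $n_1,\dots,n_{r-2}$, the condition on $B_r$ in \eqref{eq:tie}
therefore leaves at most $2ed+1\le7d$ values for $n_{r-1}$. As $n_{31}$ is determined by the other
counts, at most $(7d)^{30}$ vectors satisfy \eqref{eq:tie}. By Stirling's formula, each has
probability at most $C(1+\nu)^{-15}$.

The variable $\nu$ is binomial with mean at least $nb^{-5}$. The binomial theorem gives
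$$
\E(1+\nu)^{-15}\le\E\frac{15!}{(\nu+1)\cdots(\nu+15)}\le\frac{15!}{(\E\nu)^{15}}.
$$
Hence \eqref{eq:tie} has probability at most $C(d^2b^5/n)^{15}=Cb^{-45}$. A union bound over the
choices of cells finishes this step.

\smallskip

\noindent{\it Step 2: The steps of class $b$.} Assume that $\Omega_b$ fails, and take any $F$. Mark
a cell if it contains $\Psi(t_k)$ for a step $k$ of class $b$. A marked cell $B$ has $M(B)\ge a-d$.
If another marked cell lies to its left, then every $t$ with $\Psi(t)\in B$ exceeds $t_f$, so
$M(B)\le a$ by Lemma \ref{lem:det}(a). Consequently no cell has more than $62$ marked children, and
at most $62^5$ cells of generation $5$ are marked.

Let $n^*$ be the largest number of $V_i$ in a cell of generation $5$, and let $B$ be such a cell.
All steps with $\Psi(t_k)\in B$, except the first, also have $\Psi(t_{k-1})\in B$. By
\eqref{eq:quantile}, the $X_i$ they extract have $V_i\in B$. A step of class $b$ extracts at least
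$\om d/16$ of the $X_i$, so at most $1+16n^*/(\om d)$ steps of class $b$ have $\Psi(t_k)\in B$.
Using the trivial bound on $\Omega_b$, we see that for every $F$ the number of steps of class $b$
is at most
\begin{equation}\label{eq:class}
62^5\Big(1+\frac{16n^*}{\om d}\Big)+\frac{16n}{\om d}\,\1_{\Omega_b}.
\end{equation}

\noindent{\it Step 3: Conclusion.} The counts in the cells of generation $5$ have mean $nb^{-5}$,
and their variances add up to at most $n$. Thus $\|n^*\|_2\le nb^{-5}+\sqrt n$. With Step 1, the
$L^2$ norm of \eqref{eq:class} is at most $C\om^{-1}(\sqrt n/b+b^4)$. It remains to sum over the
powers of two $b$ with $b^4\le\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:sigma}
Under Hypothesis \ref{hyp}, there is a random variable $\Sigma$ with $\E\Sigma\le CN$ and the
following property. For every $F>0$ and every family of $p$ windows, at most $p+\sqrt{p\Sigma}$
steps have $t_k$ in one of these windows.
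\end{proposition}

\begin{proof}
Let $T_j$ be the supremum over $F$ of the number of steps with $t_{k-1},t_k\in I_j$, and let
$\Sigma=\sum_jT_j^2$. At most $1+T_j$ steps have $t_k\in I_j$, so the stated property follows from
the Cauchy--Schwarz inequality.

A step with $t_{k-1},t_k\in I_j$ extracts only points of $I_j$, and $\xi_k\ge\ga_k/e$ by
Lemma \ref{lem:det}(b). Since $\sum_{l\ge1}1/(l(l+1))=1$, some level $l$ supplies at least
$\ga_k/(el(l+1))$ of the extracted points. Let $T_{j,l}$ be the supremum over $F$ of the number of
these steps for which level $l$ does so. Then $T_j\le\sum_lT_{j,l}$.

Condition on the set of indices $q$ of level $l$ with $X(q)\in I_j$, of size $n_{j,l}$ say, and on
all the other coefficients. Lemma \ref{lem:window} yields $\E T_{j,l}^2\le Cl^4\,\E n_{j,l}$. By
Minkowski's inequality,
$$
(\E\Sigma)^{1/2}\le\sum_l\Big(\sum_j\E T_{j,l}^2\Big)^{1/2}\le C\sum_ll^2\sqrt{N_l}\le C\sqrt N.
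\qedhere
$$
\end{proof}

\subsection{Bounded multiplier}

\begin{theorem}\label{thm:fixed}
Under Hypothesis \ref{hyp}, for all $N\ge1$ and $F_0\ge1$,
$$
\E\sup_{F\le F_0}\tau(F)\le CF_0\sqrt N+\E L.
$$
\end{theorem}

\begin{proof}
Since $\tau(F)=0$ when $F^2>N$, we may assume $F_0^2\le N$. A step with $\ell_k\le1$ has
$Z(t_k)\ge a/e$. Lemma \ref{lem:det}(c),(d) and Proposition \ref{prop:sigma} give
$$
\tau(F)\le L+2+15F_0^2+\sqrt{15F_0^2\,\Sigma}
$$
for all $F\le F_0$, and we take expectations.
\end{proof}

\subsection{Fluctuations of $Z$}

Let $m(t)=\E Z(t)$ and $v(t)=\sum_q\E w_q(t)^2\le m(t)$. The two inequalities in \eqref{eq:Z} hold
for $m$ as well. A direct integration gives
$\int_{-\infty}^te^{-2(t-s)}w_q(s)\,ds=w_q(t)-w_q(t)^2$, and so
\begin{equation}\label{eq:v}
v(t)=m(t)-\int_{-\infty}^te^{-2(t-s)}m(s)\,ds.
\end{equation}
This identity is the source of the sharp constant. It shows that $v(t)\ge m(t)/2$ whenever $m$ is
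no larger than $m(t)$ to the left of $t$.

We use three classical facts. In the first two, $W$ is a sum of independent centered variables
bounded by $1$ in absolute value, and $\varsigma^2=\operatorname{Var}W$.
\begin{itemize}
\item \emph{Bernstein's inequality:} $\PP(W>x)\le\exp(-x^2/(2\varsigma^2+x))$ for $x>0$.
\item \emph{Kolmogorov's converse inequality} \cite[Lemma 8.1]{LT}: for every $\delta>0$ there is
$A_\delta$ such that $\PP(W>x)\ge\exp(-(1+\delta)x^2/(2\varsigma^2))$ whenever
$A_\delta\varsigma\le x\le\varsigma^2/A_\delta$.
\item \emph{Negative association} \cite{JP}. A random vector is negatively associated if
nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. This
property is preserved by sums of independent vectors, and it implies
$\PP(W_j\le x_j\text{ for all }j)\le\prod_j\PP(W_j\le x_j)$.
\end{itemize}
A nonnegative vector with at most one nonzero coordinate is negatively associated. Indeed, if two
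functions as above are normalized to vanish at $0$, they are nonnegative and their product is $0$.

\begin{lemma}\label{lem:osc}
Assume that the coefficients are independent. Let $s<s'$, and let $\bar n$ be the expected number
of $X(q)$ in $[s,s')$. Then, for $x>0$,
$$
\PP\Big(\sup_{[s,s']}|Z-m|>|Z(s)-m(s)|+x\Big)\le4\exp\Big(-\frac{x^2}{48(\bar n+x)}\Big).
$$
\end{lemma}

\begin{proof}
Let $\Delta(t)$ be the number of $X(q)$ in $[s,t)$ minus its mean, and
$\Delta^*=\sup_{[s,s']}|\Delta|$. For $t\ge s$,
$$
Z(t)-m(t)=e^{s-t}\big(Z(s)-m(s)\big)+\Delta(t)-\int_s^te^{u-t}\Delta(u)\,du.
$$
So it suffices to bound $\PP(\Delta^*>x/2)$. Let $n$ be the number of $X(q)$ in $[s,s')$. By
symmetrization, $\E e^{\la\Delta^*}\le\E e^{2\la R_n}$, where $R_n$ is the largest absolute value
reached by an independent simple random walk in $n$ steps. For $0<\la\le1/2$, L\'evy's inequality
then gives
$$
\E e^{\la\Delta^*}\le4\,\E e^{2\la^2n}\le4\exp\big(\bar n(e^{2\la^2}-1)\big)\le4e^{3\la^2\bar n}.
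$$
Apply Markov's inequality with $\la=x/(12(\bar n+x))$.
\end{proof}

\subsection{Growing multiplier}

In the rest of this section, $K=K_N$ is a cap on $F^2$ which satisfies
\begin{equation}\label{eq:regime}
K\to\infty,\qquad K\ln K=o(N).
\end{equation}
We set
$$
\Phi=\sqrt{\frac{NK}{\ln K}},\qquad a_0=\frac NK,\qquad h(y)=\sqrt{y\ln K},\qquad
\tau^*=\sup_{F^2\le K}\tau(F).
$$
Then $K=o(\Phi)$ and $h(a_0)=N/\Phi$. Also $h(y)=o(y)$, uniformly in $y\ge a_0/10$.

The next lemma says that $Z$ cannot come within $\theta h(a)$ of the level $a$ in many windows
without crossing it, if $\theta<1$.

\begin{lemma}\label{lem:slow}
Assume Hypothesis \ref{hyp} and \eqref{eq:regime}, and fix $\theta\in(0,1)$. Call a window
\emph{slow} for $F$ if it contains $t_k$ for a step with $\ga_k\le\theta h(a)$. Let $S$ be the
supremum over $F^2\le K$ of the number of slow windows. Then $\E S=o(K/\ln K)$, uniformly in the
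laws.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/4)$ and then an integer $r$ such that
$$
\kappa:=\frac{(1+\delta)(\theta+5\delta)^2}{1-2\delta}<1,\qquad e^{-r}\le\frac{\delta^2}8.
$$
Throughout, $N$ is large in terms of these constants and of the sequence $K_N$. A slow window
contains a point where $Z\ge a/2$, so there are at most $15F^2$ slow windows. In particular
$S\le15K$, and the multipliers with $F^2\le K/\ln^2K$ can be ignored. We thus assume
$a_0\le a\le a_0\ln^2K$.

\smallskip

\noindent{\it Step 1: Exceptional windows.} Put $\mu_j=m(j+1)$ and
$\bar m_j=\sup_{[j,j+1]}m$, so that $\mu_j\le\bar m_j\le e\mu_j$. Call $I_j$ \emph{heavy} if
$\mu_j\ge a_0/10$, and \emph{light} otherwise. Since $\sum\mu_j\le2N$, at most $20K$ windows are
heavy. Let $m^\circ$ be the contribution to $m$ of the levels with $N_l\le NK^{-1/2}$. The total
size of these levels is at most $\sum_l(NK^{-1/2}\cdot2^{1-l}N)^{1/2}\le4NK^{-1/4}$.

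Call $I_j$ \emph{exceptional} in each of the following cases:
\begin{enumerate}
\item[(E1)] it is light and $Z(j+1)\ge a_0/6$;
\item[(E2)] it is heavy and $\sup_{[j,j+1]}|Z-m|>\delta h(\mu_j)$;
\item[(E3)] $m^\circ(j+1)>a_0K^{-1/8}$.
\end{enumerate}
By Chebyshev's inequality, the expected number of windows of type (E1) is at most
$\sum_j\mu_j(15/a_0)^2\le450K/a_0$. For (E2), both $v(j)$ and the expected number of points in
$I_j$ are at most $e\mu_j$. Bernstein's inequality and Lemma \ref{lem:osc} then bound its
probability by $6K^{-c}$, with $c=c(\delta)>0$. By \eqref{eq:Z} applied to the small levels, at
most $8K^{7/8}$ windows have type (E3). Since $a_0/\ln K\to\infty$, the number $S_0$ of exceptional
windows satisfies $\E S_0=o(K/\ln K)$.

Call a slow window $I_j$ \emph{clean} if $j-r>t_f$ and none of $I_{j-r},\dots,I_j$ is exceptional.
Every slow window has $j+1>t_f$, so at most $(r+1)(1+S_0)$ slow windows are not clean.

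Let $I_j$ be clean. Then $Z(j+1)\ge a/(2e)\ge a_0/6$, so $I_j$ is heavy. For any heavy $I_i$ with
$j-r\le i\le j$, we have $\mu_i-\delta h(\mu_i)\le Z(i+1)<a$. Hence $\mu_i\le2a$, and
$|Z-m|\le2\delta h(a)$ on $[i,i+1]$. For a light $I_i$ we have $\bar m_i<a$. It follows that
\begin{equation}\label{eq:clean}
\bar m_j\ge a-(\theta+2\delta)h(a),\qquad m\le a+2\delta h(a)\ \text{ on }[j-r,j+1].
\end{equation}
Therefore $j$ belongs to the deterministic set $\cj$ of indices of the heavy windows which are not
of type (E3) and satisfy
$$
\bar m_j\le2a_0\ln^2K,\qquad m\le(1+\delta)\bar m_j\ \text{ on }[j-r,j+1].
$$

\noindent{\it Step 2: An upward deviation in one window.} For $j\in\cj$, choose $s_j\in[j,j+1]$
with $m(s_j)\ge\bar m_j-1$. Write $Z(s_j)=Z_j'+Z_j''$, where $Z_j'$ is the contribution of the
points $X(q)\in[s_j-r,s_j)$. We bound $\operatorname{Var}Z'_j$ from below by means of three
estimates.

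First, $m(u)\le e^{s_j-u}m(s_j)$ for $u\le s_j-r$, so \eqref{eq:v} gives
$$
v(s_j)\ge(1-e^{-r})\,m(s_j)-\tfrac12(1+\delta)\bar m_j.
$$
Second, the terms of $Z_j''$ are at most $e^{-r}$, so their second moments add up to at most
$e^{-r}\bar m_j$. Third, if $q$ belongs to a level with $N_l>NK^{-1/2}$, then
$\E w_q(s_j)\le\bar m_j/N_l\le2K^{-1/2}\ln^2K$. Consequently
$$
\sum_q\big(\E w_q(s_j)\big)^2\le2K^{-1/2}(\ln K)^2\,\bar m_j+e\,m^\circ(j+1)=o(\bar m_j).
$$
Subtracting the last two quantities from $v(s_j)$, we obtain
$$
\tfrac12(1-2\delta)\bar m_j\le\operatorname{Var}Z_j'\le\bar m_j.
$$

Call $j$ \emph{high} if $Z_j'-\E Z_j'>(\theta+5\delta)h(\bar m_j)$. Kolmogorov's inequality applies
because $\ln K\to\infty$ and $\ln K=o(\bar m_j)$. It gives
\begin{equation}\label{eq:high}
\PP(j\text{ is high})\ge K^{-\kappa}.
\end{equation}
By Bernstein's inequality and the choice of $r$, we have
$\PP(Z_j''-\E Z_j''<-\delta h(\bar m_j))\le K^{-3}$. So, outside an event of probability
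$O(K^{-2})$, every high $j\in\cj$ satisfies
\begin{equation}\label{eq:over}
Z(s_j)\ge\bar m_j+(\theta+3\delta)h(\bar m_j).
\end{equation}

\noindent{\it Step 3: All multipliers at once.} Let $p=\lceil K/\ln^2K\rceil$. For each $i\in\cj$
such that the set $\{j\in\cj;\ \bar m_j\ge\bar m_i\}$ has at least $p$ elements, let $\cj_i$
consist of the $p$ largest integers in this set. At least $p/(r+1)$ elements of $\cj_i$ are
congruent modulo $r+1$. Their intervals $[s_j-r,s_j)$ are disjoint, so the corresponding variables
$Z_j'$ are negatively associated. By \eqref{eq:high},
$$
\PP(\cj_i\text{ has no high element})\le\exp\big(-K^{-\kappa}p/(r+1)\big).
$$
There are at most $20K$ indices $i$, and $\kappa<1$. So, with probability $1-O(K^{-2})$, every
$\cj_i$ contains an index satisfying \eqref{eq:over}.

On this event, suppose that some $F$ has $p$ clean windows, and let $I_i$ be one of them with the
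smallest $\bar m_i$. All $p$ indices belong to $\{j\in\cj;\ \bar m_j\ge\bar m_i\}$ and exceed
$t_f$. Hence $\cj_i$ is defined, and all its elements exceed $t_f$. Take $j\in\cj_i$ satisfying
\eqref{eq:over}. By \eqref{eq:clean},
$$
Z(s_j)\ge\bar m_i+(\theta+3\delta)h(\bar m_i)\ge a+(\delta-o(1))h(a)>a.
$$
This contradicts Lemma \ref{lem:det}(a). We conclude that
$$
\E S\le\frac{15K}{\ln^2K}+p+(r+1)(1+\E S_0)+15K\cdot O(K^{-2})=o\Big(\frac K{\ln K}\Big).
\qedhere
$$
\end{proof}

We can now prove the sharp upper bound.

\begin{theorem}\label{thm:sharp}
Assume Hypothesis \ref{hyp}, \eqref{eq:regime} and $\E L=o(\Phi)$. Then
$\E(\tau^*/\Phi-1)_+\to0$. In particular,
$$
\E\sup_{F^2\le K}\tau(F)\le(1+o(1))\sqrt{\frac{NK}{\ln K}}.
$$
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$ and $\eta>0$, and let $F^2\le K$. Call a step $k$ \emph{ordinary} if
$$
k<\tau,\qquad \ell_k\le\eta,\qquad \ell_{k+1}\le\eta,\qquad \ga_k>\theta h(a).
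$$
By Lemma \ref{lem:det}(c) and Proposition \ref{prop:sigma}, the number of other steps is at most
$$
R=2L/\eta+5+S+\sqrt{S\Sigma}.
$$
This variable does not depend on $F$. Since $\E\sqrt{S\Sigma}\le(\E S\,\E\Sigma)^{1/2}$,
Lemma \ref{lem:slow} gives $\E R=o(\Phi)$.

Let $A$ be the union of the disjoint intervals $(t_{k+1},t_k]$ over the ordinary steps. By
\eqref{eq:Z} and Lemma \ref{lem:det}(a),(b),
\begin{equation}\label{eq:A}
ae^{-2\eta}\le Z<a\quad\text{on }A.
\end{equation}
An ordinary step has $a\ell_k\ge\ga_k\ge\theta h(a_0)=\theta N/\Phi$. Therefore
\begin{equation}\label{eq:budget}
N\ge\int_AZ\ge\theta e^{-2\eta}\,N\,\frac{\tau(F)-R}{\Phi}.
\end{equation}
Thus $\tau^*\le e^{2\eta}\Phi/\theta+R$. Let $N\to\infty$, and then $\theta\to1$ and $\eta\to0$.
\end{proof}

\subsection{Equality case: Benford's law}

Benford's law in base $\beta$ states that the logarithms to base $\beta$ are uniformly distributed
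modulo $1$. As in \cite{Di}, we check it through Fourier coefficients.

\begin{theorem}\label{thm:benford}
In the setting of Theorem \ref{thm:sharp}, suppose that $\E\tau^*/\Phi\to1$. Then, for every
$\beta>1$ and $x\in[0,1]$,
$$
\frac1N\,\#\big\{q;\ z(q)\ne0,\ (\log_\beta|z(q)|\bmod 1)\le x\big\}\longrightarrow x
\quad\text{in probability.}
$$
\end{theorem}

\begin{proof}
The assumption and Theorem \ref{thm:sharp} imply that $\tau^*/\Phi\to1$ in $L^1$. Given
$\ep\in(0,1)$, choose $\theta$ and $\eta$ with $\theta e^{-2\eta}>1-\ep$. Apply \eqref{eq:budget}
to a multiplier which attains $\tau^*$. With probability tending to $1$, we get
$\int_AZ\ge(1-\ep)N$. By \eqref{eq:Z}, at most $\ep N$ coefficients then vanish, and
$\int_{\R\setminus A}Z\le\ep N$.

For $s>0$, relations \eqref{eq:Z} and \eqref{eq:A} give
$$
\big(Z(t)-Z(t+s)\big)_+\le\ep Z(t)+Z(t)\1_{\{t\notin A\}}+e^sZ(t+s)\1_{\{t+s\notin A\}}.
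$$
The function $Z-Z(\cdot+s)$ has integral $0$, so its $L^1$ norm is at most $2(2+e^s)\ep N$. Now let
$\zeta\neq0$ and $s=\pi/|\zeta|$. Integrating term by term,
$$
\frac1{1-\mathrm i\zeta}\sum_{z(q)\ne0}e^{\mathrm i\zeta X(q)}=\int_\R e^{\mathrm i\zeta t}Z(t)\,dt
=\frac12\int_\R e^{\mathrm i\zeta t}\big(Z(t)-Z(t+s)\big)\,dt.
$$
Since $\ep$ is arbitrary, $N^{-1}\sum_{z(q)\ne0}e^{\mathrm i\zeta X(q)}\to0$ in probability, and so
does the proportion of vanishing coefficients. Taking $\zeta=\pi n/\ln\beta$ for $n=1,2,\dots$, we
conclude by Weyl's criterion.
\end{proof}

\section{Construction of slow signals}\label{sec:ex}

\subsection{The model}

Fix $0<y_-<y_+<1$ and let $\la=2/(y_-+y_+)$. For $H>\la$, put $D=H-\la$ and $\rho=N/H$. We consider
i.i.d.\ symmetric coefficients of two kinds.
\begin{itemize}
\item With probability $\la/H$, the coefficient is \emph{noise}: $Y(q)$ is uniform on $[y_-,y_+]$.
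\item Otherwise it is \emph{signal}: $X(q)$ is uniform on $[0,D)$.
\end{itemize}
The law of $z(q)$ has a bounded density with compact support, and $L\le H+\ln(1/y_-)$. The variable
$X(q)$ has density $1/H$ on $[0,D)$, and $\E[Y(q)\1_{\{Y(q)<1\}}]=1/H$. Hence
\begin{equation}\label{eq:flat}
m(t)=\rho,\qquad v(t)\le\tfrac12\rho\,(1+e^{-2t}),\qquad 0\le t\le D.
\end{equation}

\begin{lemma}\label{lem:ex}
In this model, suppose that $y_+a<Z<a$ on $[0,D]$. Then the algorithm extracts exactly the signal
coefficients, and $U_f=Z(0)/a$. At most one step has $t_k<0$. Every step has $t_k<D$ and
$\xi_k\le a-Z(t_k\vee0)$.
\end{lemma}

\begin{proof}
The quantity $Z(0)$ is the sum of the $Y(q)$ over the noise coefficients. So $Z(0)/a\in(y_+,1)$ is
a fixed point of $g_N$. By monotonicity $U_k\ge Z(0)/a$ for all $k$, and no noise is extracted.
Since $Z$ is nonincreasing on $[D,\infty)$, we have $Z<a$ on $[0,\infty)$. Thus $t_f<0$ by
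Lemma \ref{lem:det}(a), all the signal is extracted, and $U_f=Z(0)/a$.

Each step extracts a signal coefficient. So $t_k<D$, and a step with $t_k<0$ is the last one. For
$t_k\ge0$, the bound on $\xi_k$ is Lemma \ref{lem:det}(b). For $t_k<0$, it follows from
$a>aU_k=\sum_qY(q)\1_{\{Y(q)<U_{k-1}\}}\ge Z(0)+\xi_k$.
\end{proof}

\subsection{Fixed multiplier}

\begin{theorem}\label{thm:low-fixed}
For every $F>1$ there are $c>0$ and a bounded, compactly supported density, both independent of
$N$, with the following property. For i.i.d.\ coefficients with this density and all large $N$, the
variable $L$ is bounded by a constant and
$$
\PP\big(\tau(F)\ge c\sqrt N,\ U_f\ge1/2\big)\ge c.
$$
\end{theorem}

\begin{proof}
Take $H=F^2$, so that $\rho=a$, and choose $y_\pm$ with $\la=F$. Let $n$ be the number of noise
coefficients. Define $\widetilde Z$ as $Z$, but with every noise value $Y(q)$ replaced by its mean
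$1/\la$. Then $\E\widetilde Z=a$ on $[0,D]$. By Bernstein's inequality and Lemma \ref{lem:osc},
there is $C_1>0$ such that, with probability at least $1/2$,
$$
\sup_{[0,D]}|\widetilde Z-a|\le C_1\sqrt N\qquad\text{and}\qquad|n-N/F|\le C_1\sqrt N.
$$
This event depends only on the kinds of the coefficients and on the signal values. We condition on
these. For $t\ge0$ we have $Z(t)=\widetilde Z(t)+e^{-t}W$, where $W$ is a sum of $n$ independent
centered uniform variables. By the central limit theorem, the conditional probability that
$$
-3C_1e^D\sqrt N\le W\le-2C_1e^D\sqrt N
$$
is bounded away from $0$ on the above event, for large $N$. When both events occur,
$a-4C_1e^D\sqrt N\le Z<a$ on $[0,D]$. Lemma \ref{lem:ex} then gives $U_f=1-O(N^{-1/2})$ and
$\tau(F)\ge(N-n)/(4C_1e^D\sqrt N)$.
\end{proof}

\subsection{Growing multiplier}

\begin{theorem}\label{thm:low-sharp}
Assume \eqref{eq:regime} and let $F=\sqrt K$. There are bounded, compactly supported densities
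$p_N$ such that, for i.i.d.\ coefficients with density $p_N$, we have $L\le2K=o(\Phi)$ for large
$N$ and
$$
\tau(F)/\Phi\to1\ \text{ in }L^1,\qquad U_f\to1\ \text{ in probability.}
$$
Moreover, the algorithm extracts $N-o_{\PP}(N)$ coefficients in all. For each $x\in(0,1)$, it
extracts at most $xN+o_{\PP}(N)$ of them during the first $\lfloor x\Phi\rfloor$ steps.
\end{theorem}

\begin{proof}
Take $y_-=1/4$ and $y_+=3/4$, so that $\la=2$. Here $a=a_0$, and we write $h=h(a)=N/\Phi=o(a)$. Fix
$\delta\in(0,1/4)$ for the moment, and define $H$ by
$$
\rho=N/H=a-(1+3\delta)h.
$$
Then $H\sim K$. In particular $L\le2K$ for large $N$, and there are $N-o_\PP(N)$ signal
coefficients.

\smallskip

\noindent{\it Step 1: $Z$ stays below $a$.} Let $\ep=\delta^2/144$, and consider the $O(K)$
multiples $s$ of $\ep$ in $[0,D]$. If $e^{-2s}\le\delta$, then \eqref{eq:flat} and Bernstein's
inequality give
$$
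\PP\big(|Z(s)-\rho|>(1+\delta)h\big)\le2\exp\Big(-\frac{(1+\delta)h^2}{a+h}\Big)
=K^{-1-\delta+o(1)}.
$$
There are boundedly many other grid points, and for each of them this probability is $o(1)$ because
$v(s)\le a$. On each interval $[s,s+\ep]$, Lemma \ref{lem:osc} with $x=\delta h$ and
$\bar n\le\ep a$ has failure probability at most $4K^{-2}$. So, with probability tending to $1$, we
have $|Z-\rho|\le(1+2\delta)h$ on $[0,D]$, and thus
$$
a-4h\le Z\le a-\delta h\quad\text{on }[0,D].
$$
On this event Lemma \ref{lem:ex} applies. All the signal is extracted, $1-4h/a\le U_f<1$, and every
step extracts at most $4h$ coefficients.

\smallskip

\noindent{\it Step 2: Most steps extract at most $(1+4\delta)h$ coefficients.} Call a window $I_j$
with $0\le j\le D$ \emph{rough} if $|Z-m|>\delta h$ somewhere in it. By Bernstein's inequality and
Lemma \ref{lem:osc}, the number $S_1$ of rough windows has mean $O(K^{1-c})$, with
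$c=c(\delta)>0$. On the event of Step 1, Proposition \ref{prop:sigma} shows that at most
$1+S_1+\sqrt{S_1\Sigma}=o_\PP(\Phi)$ steps have $t_k\vee0$ in a rough window. These steps extract
$o_\PP(h\Phi)=o_\PP(N)$ coefficients in total. By Lemma \ref{lem:ex}, every other step extracts at
most $a-\rho+\delta h=(1+4\delta)h$ coefficients.

\smallskip

\noindent{\it Step 3: Conclusion.} With probability tending to $1$, at least $(1-\delta)N$
coefficients are extracted in all, while for every $n$ the first $n$ steps extract at most
$(1+4\delta)nN/\Phi+\delta N$. In particular,
$$
\tau(F)\ge\frac{1-2\delta}{1+4\delta}\,\Phi.
$$
All of this holds for each fixed $\delta$, hence also for a sequence $\delta_N$ tending to $0$
slowly enough. This sequence defines $p_N$. Then $\E(1-\tau(F)/\Phi)_+\to0$, and
Theorem \ref{thm:sharp} completes the proof of convergence in $L^1$.
\end{proof}

\begin{remark}
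This example is supercritical in the sense of \cite{LMRT}. The map $g=\E g_N$ is constant on
$[3/4,1]$, and its largest fixed point $x^*=K/H$ satisfies $g'(x^*)=0$. A positive fixed point
already exists for the multiplier $\sqrt{3H/4}$. So, for large $N$, $F$ exceeds $1.15$ times the
critical constant of $p_N$, which is the larger of the two margins tested in \cite{LMRT}. Run to
the end, the algorithm separates signal from noise exactly, with probability tending to $1$.
Stopped after $O(\ln N)$ steps, it recovers a vanishing fraction of the signal coefficients. Note
that the signal is not sparse in number: its magnitudes are spread evenly over many scales, in
agreement with Theorem \ref{thm:benford}.
\end{remark}

\end{document}
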